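\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Existence and nonexistence of equilibrium transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
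\maketitle

\begin{abstract}
An equilibrium transport is a subgame perfect bicausal coupling of two stochastic processes under time-inconsistent preferences. We show that it need not exist, even for compactly supported Markov processes with Lipschitz kernels. It can fail for the quadratic cost under hyperbolic or quasi-hyperbolic discounting, and for the mean-variance objective. We then determine which regularizations restore existence. For any two real-valued processes with continuous atomless kernels and at least three periods, the problem regularized by an $f$-divergence has an equilibrium for all bounded continuous state-dependent costs if and only if $f$ is superlinear. Two periods always suffice for existence. Finally, when the divergence is the only source of time inconsistency, we prove existence and uniqueness of the equilibrium value on Polish spaces for every strictly convex $f$.
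\end{abstract}

\section{Introduction}

Optimal transport (OT) seeks the cheapest coupling of two probability distributions. The theory rests on a simple existence theorem: on Polish spaces, every bounded continuous cost has an optimal coupling \citep[Theorem 4.1]{villani}. When the distributions describe time series, one requires couplings to be bicausal, so that neither process anticipates the other \citep{pflug,lassalle}. Existence survives this constraint, and optimizers can be found by backward induction \citep{backhoff,eckpam}.

If preferences change over time, backward induction describes a game among the successive selves of an agent \citep{strotz,bjork}. \cite{BH} brought this viewpoint to OT and called the subgame perfect solutions \emph{equilibrium transports}. They identified three sources of time inconsistency: state-dependent costs such as non-exponential discounting, nonlinear objectives such as mean-variance, and regularization by a general $f$-divergence. For the first two, they proved existence when both processes are Markov and one is finite-valued, and also under a strict quasiconvexity condition on the one-step objectives. For the third, they treated finite spaces and left the continuous case open. The obstacle is that each self inherits from later selves a cost that may be merely Borel. It has been unclear whether these restrictions belong to the problem or to the proofs.

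In this paper, we answer this question for each of the three sources.
\begin{enumerate}
\item[(1)] \emph{Discounting and variance can destroy existence.} Theorem \ref{thm:discount} gives compactly supported Markov marginals with Lipschitz kernels for which the discounted quadratic cost has no equilibrium transport. Four periods suffice for hyperbolic and quasi-hyperbolic discounting. Among discount functions with monotone impatience, only the exponential ones guarantee existence. Theorem \ref{thm:mv} gives a counterexample for the mean-variance objective.
\item[(2)] \emph{Regularization restores existence exactly when it is superlinear.} Fix any two real-valued processes with continuous atomless kernels, for instance Gaussian random walks. By Theorem \ref{thm:dichotomy}, all bounded continuous state-dependent costs admit an equilibrium if and only if there are at most two periods or $f(r)/r\to\infty$. Thus the Kullback--Leibler (KL) and quadratic penalties guarantee existence. The squared Hellinger, Le Cam, Jensen--Shannon, and total variation penalties do not, whatever their weight.
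\item[(3)] \emph{A strictly convex divergence alone never destroys existence.} When all selves share the same cost, Theorem \ref{thm:common} gives an equilibrium for arbitrary marginals on Polish spaces. Its value and its absolutely continuous part are unique. This solves, for bounded continuous costs, the problem left open in \citet[Section 2.3]{BH}, and covers all the divergences listed there.
\end{enumerate}

Existence of consistent plans has a long history. \cite{peleg} found that plans depending only on the current state can fail to exist, while \cite{goldman} and \cite{harris} obtained existence in deterministic problems by allowing dependence on the history. With chance moves there are counterexamples, due to \cite{HRR} and \cite{LM}. Existence is recovered with public randomization \citep{HRR} or with suitably continuous atomless transitions \citep{hesun}. \cite{BHcontrol} give an inf-compactness criterion for time-inconsistent control. As in the classical counterexamples, an early player in our construction approaches a point where the later equilibria degenerate. The cause of the degeneration is specific to transport. The marginals cannot be controlled, and neither history dependence nor atomless noise helps. We use the familiar fact that transport maps can converge to a plan that splits mass. Incentives that treat two neighboring points differently cannot be maintained once these points merge.

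For static regularized OT, see \cite{BEZ} for superlinear $f$ and \cite{terjek} for $f$ that may grow linearly. Our positive results use the shadow construction of \cite{ecknutz}. They also use the refinement of Polish topologies, as do \cite{BH} and \cite{eckpam}. The new step in Theorem \ref{thm:common} is to propagate backward the continuity of a whole concave function of the density, together with that of the value.

The paper is organized as follows. Sections \ref{sec:notation} and \ref{sec:bic} fix notation, and Section \ref{sec:equi} defines equilibrium transport. Section \ref{sec:markov} states the Markovian counterexamples. Section \ref{sec:reg} treats the regularized problem. Section \ref{sec:examples} illustrates the results. All proofs are in Appendix \ref{sec:proofs}.

\subsection{Notation and divergences}\label{sec:notation}

Let $T$ be the number of periods, and let $\cX_t,\cY_t$ be Polish spaces for $t=1,\dots,T$. A history is a point $h=(x_{1:t},y_{1:t})$ of $\cH_t:=\cX_{1:t}\times\cY_{1:t}$, and $\cH_0$ is a singleton. The set $\cP(S)$ of Borel probability measures on $S$ carries the weak topology. We write $\Pi(\alpha,\beta)$ for the set of couplings of $\alpha$ and $\beta$, and $|A|$ for the Lebesgue measure of $A\subset\R$.

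Throughout, $f:[0,\infty)\to\R$ is continuous and convex with $f(1)=0$. Put $f'(\infty):=\lim_{r\to\infty}f(r)/r$, and call $f$ \emph{superlinear} if $f'(\infty)=\infty$. If $\gamma=\rho_\gamma\lambda+\gamma^s$ is the Lebesgue decomposition of a probability $\gamma$ with respect to a probability $\lambda$, then
\[
D_f(\gamma\|\lambda):=\int f(\rho_\gamma)\,d\lambda+f'(\infty)\Big(1-\int\rho_\gamma\,d\lambda\Big),\qquad \infty\cdot0:=0 .
\]
We call $\rho_\gamma$ the density of $\gamma$ even when $\gamma^s\neq0$. The choice $f=0$ means no regularization.

\subsection{Bicausal transport plans}\label{sec:bic}

Let $\mu\in\cP(\cX_{1:T})$ and $\nu\in\cP(\cY_{1:T})$ be given by Borel kernels. For $h=(x_{1:t},y_{1:t})$, set
\[
\Pi_t(h):=\Pi\big(\mu(dx_{t+1}|x_{1:t}),\nu(dy_{t+1}|y_{1:t})\big),
\]
and let $\lambda_t(h)\in\Pi_t(h)$ be the product coupling. When convenient, we append the past and regard these couplings as measures on $\cH_{t+1}$. A \emph{plan} $\pi$ is a sequence of Borel kernels $\pi_t(h)\in\Pi_t(h)$, $t=0,\dots,T-1$. The concatenations of plans are exactly the bicausal couplings \citep[Proposition 5.1]{backhoff}.

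Denote by $\pi^h$ the law of the path when $\pi$ is followed from $h\in\cH_t$. Denote by $\pi^{h,\gamma}$ the law when the first kernel $\pi_t(h)$ is replaced with $\gamma\in\Pi_t(h)$. The law $\lambda^h$ is the product of the conditional laws of the two futures.

\section{Equilibrium transport}\label{sec:equi}

\subsection{Time-inconsistent objectives}

The agent at $h\in\cH_t$ assigns a cost $J_t(h;P)$ to a law $P$ of the path. Under a discount function $(\varphi_k)_{k\ge1}$ with $\varphi_k>0$, the quadratic cost is
\begin{equation}\label{eq:discount}
J_t(h;P)=\int\sum_{k=t+1}^T\varphi_{k-t}\,|x_k-y_k|^2\,dP .
\end{equation}
The mean-variance objective with weight $\kappa>0$ is
\begin{equation}\label{eq:mv}
J_t(h;P)=\E_P[c]+\kappa\operatorname{Var}_P[c].
\end{equation}
The general regularized objective is
\begin{equation}\label{eq:general}
J_t(h;P)=\int c_t\,dP+G_t\Big(h,\int g\,dP\Big)+D_f(P\|\lambda^h),
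\end{equation}
where $c_t$ and $g$ are functions on $\cH_T$. We call $c_0,\dots,c_{T-1}$ \emph{state-dependent costs}. They are the costs $c(x_t,y_t,x_{1:T},y_{1:T})$ of \cite{BH} when the state records the time.

\subsection{Definition of equilibrium transport}

\begin{definition}\label{def:equi}
A plan $\pi$ is an equilibrium transport if, for every $t\in\{0,\dots,T-1\}$ and $h\in\cH_t$,
\[
J_t(h;\pi^h)=\inf_{\gamma\in\Pi_t(h)}J_t(h;\pi^{h,\gamma}).
\]
Its value function is $V_t(h):=J_t(h;\pi^h)$.
\end{definition}

Equivalently, $\pi$ solves the extended dynamic programming equation of \cite{BH} at every history. This is what their existence theorems provide. Plans may depend on the whole history, even when the marginals are Markov.

\begin{remark}\label{rem:ae}
\citet[Definition 2.2]{BH} state the condition for $\pi$-almost every history. If the kernels are left unrestricted elsewhere, that wording permits threats that later selves would not carry out. For example, let each process consist of two independent fair signs, with the time-consistent cost $|x_1-y_1|+2|x_2-y_2|$. The optimal cost is $0$. Yet the plan $y_1=-x_1$, $y_2=x_2$, of cost $2$, is sustained by threatening $y_2=-x_2$ after $y_1=x_1$. We therefore require subgame perfection. Our existence results hold under both readings. Our uniqueness and nonexistence results concern Definition \ref{def:equi}.
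\end{remark}

\section{The continuous and Markovian case}\label{sec:markov}

The counterexamples of this section have regular marginals in the following sense.

\begin{assumption}\label{a:markov}
The spaces $\cX_t,\cY_t$ are compact subsets of $\R^d$. The laws $\mu,\nu$ are Markov, and their kernels are Lipschitz with respect to every Wasserstein distance $W_p$, $p\ge1$.
\end{assumption}

\begin{theorem}\label{thm:discount}
Suppose there are $j,l\ge1$ such that
\begin{equation}\label{eq:bias}
\frac{\varphi_{j+1}}{\varphi_j}<\frac{\varphi_{l+1}}{\varphi_l}
\qquad\text{and}\qquad
\frac{\varphi_{j+2}}{\varphi_j}<\frac{\varphi_{l+2}}{\varphi_l}.
\end{equation}
Then, for $T=2+\max\{j,l\}$, there are marginals satisfying Assumption \ref{a:markov} with $d=13$ for which \eqref{eq:discount} has no equilibrium transport.
\end{theorem}

Condition \eqref{eq:bias} holds with $(j,l)=(1,2)$ for hyperbolic discounting, $\varphi_k=1/(1+ak)$ with $a>0$. It also holds with these indices for quasi-hyperbolic discounting, $\varphi_1=1$ and $\varphi_k=\beta\delta^{k-1}$ for $k\ge2$, with $0<\beta<1$. In both cases $T=4$.

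\begin{corollary}\label{cor:discount}
Suppose $\varphi_{k+1}/\varphi_k$ is monotone in $k$. Then \eqref{eq:discount} has an equilibrium transport for every horizon and all marginals satisfying Assumption \ref{a:markov} if and only if $\varphi$ is exponential, that is, this ratio is constant.
\end{corollary}

\begin{theorem}\label{thm:mv}
Let $T=4$ and $\kappa>0$. There are marginals satisfying Assumption \ref{a:markov} and a Lipschitz cost $c(x_4,y_4)$ for which \eqref{eq:mv} has no equilibrium transport.
\end{theorem}

Hence the finiteness assumption in \citet[Theorem 3.5]{BH} cannot be replaced by compactness. Since \eqref{eq:discount} is linear in the coupling, the strict quasiconvexity in their Corollary 4.7 cannot be replaced by convexity either.

\section{The regularized and non-Markovian case}\label{sec:reg}

\subsection{State-dependent costs}

We start with sufficient conditions, which need no regularity of the kernels.

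\begin{assumption}\label{a:borel}
The functions $c_t$ and $g$ are bounded and Borel. Each $G_t:\cH_t\times\R\to\R$ is Borel, continuous in its last argument, and bounded when that argument is bounded.
\end{assumption}

\begin{theorem}\label{thm:exist}
Let $\mu,\nu$ be arbitrary and suppose Assumption \ref{a:borel} holds. Then \eqref{eq:general} has an equilibrium transport in each of the following cases:
\begin{itemize}
\item[(a)] $f$ is superlinear;
\item[(b)] at every history, at least one of the two one-step marginals is purely atomic;
\item[(c)] $T\le2$, the costs $c_t$ are continuous, and $G_t=0$.
\end{itemize}
In case (a), it is unique if $f$ is strictly convex and every $G_t(h,\cdot)$ is convex.
\end{theorem}

By (a), an arbitrarily small KL penalty repairs both counterexamples of Section \ref{sec:markov}. The next theorem shows that (a) and (c) are sharp for every fixed pair of marginals in a large class.

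\begin{assumption}\label{a:atomless}
For every $t$, $\cX_t=\cY_t=\R$. The kernels of $\mu$ and $\nu$, including the initial laws, are atomless and depend weakly continuously on the past.
\end{assumption}

\begin{theorem}\label{thm:dichotomy}
Fix $f$, and fix $\mu,\nu$ satisfying Assumption \ref{a:atomless}. Let $G_t=0$. The following are equivalent:
\begin{itemize}
\item[(1)] for all bounded continuous $c_0,\dots,c_{T-1}$, the objective \eqref{eq:general} has an equilibrium transport;
\item[(2)] $T\le2$, or $f$ is superlinear.
\end{itemize}
\end{theorem}

In particular, strict convexity of $f$ does not ensure existence. If $f$ grows linearly, the divergence is unaffected by rearrangements of singular mass. We construct costs that are steep enough to make almost all of the mass singular, and carry out the counterexample on that part.

\subsection{A common cost}

The regularized problem proposed by \cite{BH} is
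\begin{equation}\label{eq:common}
J_t(h;P)=\int c\,dP+D_f(P\|\lambda^h).
\end{equation}
Here the selves disagree only because $D_f$ has no chain rule. Their examples are
\[
f(r)=(1-\sqrt r)^2,\qquad f(r)=\frac{(r-1)^2}{2r+2},\qquad f(r)=r\ln\frac{2r}{r+1}+\ln\frac2{r+1},
\]
that is, the squared Hellinger, Le Cam, and Jensen--Shannon divergences. All three grow linearly, so Theorem \ref{thm:exist}(a) does not apply.

\begin{theorem}\label{thm:common}
Let $\mu,\nu$ be arbitrary, let $c$ be bounded and continuous, and let $f$ be strictly convex. Then \eqref{eq:common} has an equilibrium transport. At each history $h$, all equilibrium transports $\pi$ have the same value $V_t(h)$, the same expected cost $\int c\,d\pi^h$, and the same density with respect to $\lambda^h$.
\end{theorem}

The singular part need not be unique, even for $T=1$; see Step 1 in Section \ref{sec:proof_dich} with $\sigma=0$. Under a common cost, earlier selves are indifferent to this choice. Under state-dependent costs they are not, which accounts for the difference between Theorems \ref{thm:dichotomy} and \ref{thm:common}.

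\section{Illustrative examples}\label{sec:examples}

\subsection{A matching market with two types}

We describe informally the market behind Section \ref{sec:markov}. Lemma \ref{lem:market} gives the precise statement. Workers and firms are spread uniformly over $[0,1]$. At each location, two thirds of each side are of high type. The agent at time $1$ matches them, pays for distance, and earns a premium $q\in[-1,1]$ on each pair of high types. The premium is determined by the agent at time $2$. The marginals force high pairs to have mass at least $1/3$.

Suppose $q$ alternates between $1$ and $-1$ on very short intervals of worker locations. High workers with $q=1$ are then matched with nearby high firms, and the other high workers with nearby low firms. Distances are negligible, high pairs have mass about $1/3$, and almost all of them earn $q=1$. No premium can induce the limit of these outcomes. In that limit, identical workers are split between high and low firms at their own location, and the agent at time $1$ would rather form high pairs of mass $2/3$.

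The agent at time $0$ controls the length of the intervals and ranks the limiting outcome first. The infimum of this agent's cost is therefore not attained.

\subsection{Gaussian data}

Gaussian random walks, used in \citet[Section 5.2]{BH}, satisfy Assumption \ref{a:atomless}. Table \ref{tab:gauss} summarizes the results for them. Its upper left entry is classical bicausal OT.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Regularization & Common cost & State-dependent costs\\
\hline
None & exists & may not exist\\
Hellinger, Le Cam, Jensen--Shannon & exists, unique value & may not exist\\
KL, quadratic & exists, unique & exists, unique\\
\hline
\end{tabular}
\caption{Equilibrium transport between Gaussian random walks, with $T\ge3$ and bounded continuous costs.}\label{tab:gauss}
\end{table}

\appendix

\section{Proofs of results}\label{sec:proofs}

\subsection{The continuous and Markovian case}

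Let $\alpha$ be the law of $(i,u)$, where $i\in\{0,1\}$ has mean $2/3$ and $u$ is independent and uniform on $[0,1]$. Fix a Borel function $q(i,u,i',u')$ with values in $[-1,1]$. For $\gamma\in\Pi(\alpha,\alpha)$, define
\[
\Delta:=\E_\gamma[(u-u')^2],\qquad Y:=\E_\gamma[ii'q],\qquad W:=\E_\gamma[ii'(2-q)].
\]
Since $1/3\le\E_\gamma[ii']\le2/3$, we always have $1/3\le W\le2$ and $Y\le W$.

\begin{lemma}\label{lem:market}
Let $a>0$, $b\ge0$, and $A>8b$. Suppose $\gamma$ minimizes $\Phi:=a\Delta-AY-bW^2$ over $\Pi(\alpha,\alpha)$. Then
\begin{itemize}
\item[(a)] $\Delta+W>1/3$, whatever the function $q$;
\item[(b)] if $0<\eps\le1$ and $q=\sgn\sin(u/\eps)$ whenever the sine is nonzero, then
\[
\Delta+|Y-1/3|+|W-1/3|\le C\eps,
\]
where $C$ depends only on $a,b,A$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), suppose $\Delta=0$ and $W=1/3$. Then, $\gamma$-almost surely, $u=u'$, $(i,i')\ne(0,0)$, and $q=1$ on $\{ii'=1\}$. Given $u$, both $i$ and $i'$ have mean $2/3$, so $ii'=1$ with conditional probability $1/3$. Hence $q(1,u,1,u)=1$ for Lebesgue-almost every $u$, and $Y=1/3$. The identity coupling has $\Delta=0$ and $Y=W=2/3$. It gives a smaller value of $\Phi$, a contradiction.

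For (b), let $P_\pm$ be the probability of $\{ii'=1,\ \pm\sin(u/\eps)>0\}$. Then $Y=P_+-P_-$ and $W=P_++3P_-$. The first marginal forces $P_+\le1/3+O(\eps)$. Since $W^2-P_+^2=3P_-(W+P_+)\le8P_-$,
\begin{equation}\label{eq:Phi_lower}
\Phi+\frac A3+\frac b9\ \ge\ a\Delta+(A-8b)P_-+\Big(\frac13-P_+\Big)\Big(A+\frac b3+bP_+\Big).
\end{equation}
We build a competitor within each complete period of the sine. Match $\{i=1,\sin(u/\eps)<0\}$ with $\{i'=0\}$, which has the same mass, and match the remainder with $\{i'=1\}$. Use the identity on the incomplete period. This coupling has $\Delta=O(\eps^2)$, $P_-=O(\eps)$, and $P_+=1/3+O(\eps)$. Therefore the left side of \eqref{eq:Phi_lower} is at most $O(\eps)$ for a minimizer. On the right side, the first two terms are nonnegative and the third is at least $-O(\eps)$. All three are thus $O(\eps)$, which proves (b).
\end{proof}

Both counterexamples use the following independent innovations for the first process: a uniform $s\in[0,1]$ at time $1$, a pair $(i,u)\sim\alpha$ at time $2$, and a fair sign $\xi$ at time $3$. The second process has innovations with the same laws, marked by primes. Put
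\[
\eps:=(s-s')^2,\qquad \sigma(s,s',u):=(s')^2e^{-1/\eps}\sin(u/\eps),
\]
with $\sigma=0$ when $\eps=0$. The function $\sigma$ is smooth and $|\sigma|\le\eps$. A coupling of $\xi$ and $\xi'$ is determined by $q=\E[\xi\xi']\in[-1,1]$.

\begin{proof}[Proof of Theorem \ref{thm:discount}]
{\bf Construction.} At time $4$, add innovations $p$ and $p'$, uniform on $[0,1]$. There are no later innovations. Define
\[
z:=Lp+\xi\,(\partial_{s'}^2\sigma)(s,p,u),\qquad z':=Lp'+\xi'(s'-p')^+,
\]
with $L$ so large that $z$ increases in $p$ and $z'$ increases in $p'$. For integers $k$, let $w_k:=\one_{\{k=j\}}/\varphi_j-\one_{\{k=l\}}/\varphi_l$. By \eqref{eq:bias},
\begin{equation}\label{eq:weights}
\sum_kw_k\varphi_k=0,\qquad A:=-\sum_kw_k\varphi_{k+1}>0,\qquad B:=-\sum_kw_k\varphi_{k+2}>0 .
\end{equation}
Consider the stage costs
\[
k_t:=\one_{\{t=1\}}\frac{2\varphi_4}{\varphi_1}\eps+\one_{\{t=2\}}(u-u')^2+\one_{\{t=4\}}(z-z')^2
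+w_{t-2}\,ii'\xi\xi'-\frac{2B}{A}w_{t-1}\,ii' .
\]
Call a function \emph{separable} if it is a function of the first path plus a function of the second. Its conditional expectations do not depend on the plan, so it can be dropped from all objectives.

Up to a separable function, $k_t=-2\langle F_t,F_t'\rangle$. Here $F_t$ and $F_t'$ are $\R^3$-valued Lipschitz functions of the unprimed and primed innovations up to time $t$, respectively. Let $I_t,I_t'\in\R^5$ list these innovations, padded with zeros, and set
\[
x_t:=(F_t,I_t,0)\in\R^{13},\qquad y_t:=(F_t',0,I_t')\in\R^{13}.
\]
Take the ranges of these variables as state spaces. Each state is a Lipschitz function of the previous state and the new innovation, so Assumption \ref{a:markov} holds. Moreover, $|x_t-y_t|^2-k_t$ is separable.

{\bf Backward induction.} Suppose an equilibrium transport exists. Choices after time $3$ are trivial. The agent at time $3$ minimizes $\E[(z-z')^2]$, and the minimum is given by the monotone coupling $p=p'$. Both $\sigma$ and $\partial_{s'}\sigma$ vanish at $s'=0$. By Taylor's formula, the minimum is a separable function plus
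\[
-2\xi\xi'\int_0^1(s'-p)^+(\partial_{s'}^2\sigma)(s,p,u)\,dp=-2\xi\xi'\sigma .
\]

By \eqref{eq:weights}, the agent at time $2$ gives total weight zero to $ii'\xi\xi'$, and so minimizes $-2\varphi_2\sigma q$. Hence $q=\sgn\sigma$ when $\sigma\ne0$. In all cases $\sigma q=|\sigma|$.

Given $(s,s')$, the expectation of $|\sigma|$ is fixed by the law of $u$. The agent at time $1$ gives weight $-A$ to $ii'\xi\xi'$ and weight zero to $ii'$, and so minimizes $\varphi_1\Delta-AY$. Lemma \ref{lem:market} applies with $b=0$.

The agent at time $0$ gives weight $-B$ to $ii'\xi\xi'$ and weight $2B$ to $ii'$. This agent couples $s$ and $s'$ under the bounded cost
\[
C(s,s')=2\varphi_4\Big(\eps-\int_0^1|\sigma|\,du\Big)+\varphi_2\Delta+BW .
\]
By Lemma \ref{lem:market}(a), $C>B/3$ everywhere. By Lemma \ref{lem:market}(b), $C\le B/3+O(\eps)$ when $\eps>0$ and $s'>0$. The costs of the couplings $s'=s+1/n\pmod 1$ therefore tend to $B/3$, while every coupling costs strictly more. The agent at time $0$ has no minimizer, a contradiction.
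\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:discount}]
Let $r_k=\varphi_{k+1}/\varphi_k$. If $r_k\ne r_{k+1}$ for some $k$, then \eqref{eq:bias} holds with $(j,l)=(k,k+1)$ in the nondecreasing case, and with $(j,l)=(k+1,k)$ in the nonincreasing case. If $r_k$ is constant, the problem is time-consistent. Its Bellman value functions are continuous by the stability of OT on compact spaces. Borel minimizers of the Bellman equation exist by (F1) below, and they form an equilibrium transport.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mv}]
By scaling $c$, we may take $\kappa=1$. Give the first process two more innovations: a fair bit $e\in\{0,1\}$ at time $1$, and a fair sign $\zeta$ at time $4$. Let each state list the innovations observed so far, so that Assumption \ref{a:markov} holds. With $w:=ii'(2-\xi\xi')$, define
\begin{align*}
m&:=ew+3(3i-2)+7(2e-1),\\
k&:=e\big[(u-u')^2+14w-10\,ii'\xi\xi'\big]+|\sigma|-\sigma\xi\xi',\\
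c&:=m+\zeta\sqrt{M+k-m-m^2}.
\end{align*}
The constant $M$ is chosen so that the radicand is at least $1$, which makes $c$ Lipschitz. Averaging over $\zeta$ gives $J_t=M+\E[k]-(\E[m])^2$ for $t\le3$. Suppose an equilibrium transport exists.

At time $2$, the objective is a constant plus $-\sigma q-e\,ii'q^2$. Indeed, when $e\,ii'=1$, we have $\E[m]=12-q$, and $\E[k]$ is a constant minus $(24+\sigma)q$. Hence $q=\sgn\sigma$ when $\sigma\neq0$, and $|\sigma|-\sigma q=0$ in all cases.

At time $1$ with $e=1$, we have $\E[k]=\Delta+14W-10Y$ and $\E[m]=W+7$. The agent minimizes $\Delta-10Y-W^2$, and Lemma \ref{lem:market} applies.

At time $0$, let $Z:=\E[eW]\in[1/6,1]$. Using $Y\le W$ and then Lemma \ref{lem:market}(a), every initial coupling satisfies
\[
J_0-M=\E[e(\Delta+14W-10Y)]-Z^2\ \ge\ \E[e\Delta]+4Z-Z^2\ >\ \frac23-\frac1{36}.
\]
By Lemma \ref{lem:market}(b), the couplings $s'=s+1/n\pmod1$ approach this bound. The infimum is not attained, a contradiction.
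\end{proof}

\subsection{Sufficient conditions for existence}

We use three standard facts.
\begin{itemize}
\item[(F1)] Let $D$ be a Borel subset of a product of two Polish spaces, with nonempty compact sections $D_h$. If $\Phi:D\to(-\infty,\infty]$ is Borel and lower semicontinuous (l.s.c.) on each section, then there is a Borel selection of minimizers of $\Phi(h,\cdot)$ on $D_h$. This is \citet[Corollary 1]{brown}, applied to $\arctan\Phi$. The graph of $\Pi_t$ is such a set $D$.
\item[(F2)] A Borel map between Polish spaces becomes continuous under a finer Polish topology on its domain with the same Borel sets. The Borel sets of $\cP(S)$ depend only on those of $S$ \citep[Theorems 13.11 and 17.24]{kechris}.
\item[(F3)] $D_f$ is nonnegative and jointly l.s.c. \citep[Corollary 2.9]{LMS}. It does not increase when one kernel is applied to both arguments. Also, $D_f(\gamma\otimes K\|\gamma\otimes K')=\int D_f(K(z)\|K'(z))\,\gamma(dz)$ for kernels $K,K'$.
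\end{itemize}
The next lemma is the shadow construction of \cite{ecknutz}.

\begin{lemma}\label{lem:shadow}
Let $\alpha_n\to\alpha$ and $\beta_n\to\beta$ weakly on Polish spaces. There are kernels $K_n$ on the product space such that $(\alpha\otimes\beta)K_n=\alpha_n\otimes\beta_n$ and the following holds for every $\gamma\in\Pi(\alpha,\beta)$. The measure $\gamma K_n$ belongs to $\Pi(\alpha_n,\beta_n)$, and if $Z\sim\gamma$ and $Z_n\sim K_n(Z,\cdot)$, then $Z_n\to Z$ in probability.
\end{lemma}

\begin{proof}
Couple $\alpha$ with $\alpha_n$, and $\beta$ with $\beta_n$, optimally for bounded compatible metrics. Disintegrate both couplings along the first coordinate, and let $K_n$ be the product of the two kernels.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
{\bf Cases (a) and (b).} Suppose $\pi_{t+1},\dots,\pi_{T-1}$ have been constructed, with $D_f(\pi^z\|\lambda^z)$ bounded over $z\in\cH_{t+1}$. The function $\Phi(h,\gamma):=J_t(h;\pi^{h,\gamma})$ is Borel. By (F3), $\Phi(h,\lambda_t(h))$ is bounded in $h$.

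To prove that $\Phi(h,\cdot)$ is l.s.c., let $\gamma_n\to\gamma$ in $\Pi_t(h)$ with $\Phi(h,\gamma_n)$ bounded. We claim that the convergence holds on every Borel set. In case (a), $D_f(\gamma_n\|\lambda_t(h))$ is bounded by (F3). The measures $\gamma_n$ are then absolutely continuous with uniformly integrable densities, and the claim follows from the Dunford--Pettis theorem. In case (b), weak convergence with fixed marginals implies convergence on Borel rectangles, since indicators can be approximated by continuous functions in $L^1$ of the marginals. Summing over the atoms of the atomic marginal, with dominated convergence, proves the claim.

Consequently $\pi^{h,\gamma_n}\to\pi^{h,\gamma}$ on every Borel set. The first two terms of \eqref{eq:general} converge, and the third is l.s.c. Now (F1) gives a Borel minimizer $\pi_t(h)$. Comparison with $\lambda_t(h)$ shows that $D_f(\pi^h\|\lambda^h)$ is bounded, so the induction continues. Under the additional convexity assumptions in case (a), $\Phi(h,\cdot)$ is strictly convex where it is finite. Uniqueness follows by backward induction.

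{\bf Case (c).} The case $T=1$ follows from compactness. For $T=2$, we use the classical device of breaking ties in favor of the first mover. By (F2), refine the topologies of $\cX_1$ and $\cY_1$ so that the kernels are continuous. The costs remain continuous. The function
\[
V_1(h):=\min_{\gamma\in\Pi_1(h)}\Big\{\int c_1\,d\gamma+D_f(\gamma\|\lambda_1(h))\Big\}
\]
is bounded. It is upper semicontinuous by Lemma \ref{lem:shadow} and (F3), and it has a Borel minimizer $\hat\pi_1$ by (F1).

Bicausal couplings $P$ form a compact set. Indeed, they are tight. Writing $P_1$ for the law of $(x_1,y_1)$, they are characterized within $\Pi(\mu,\nu)$ by
\[
\int\psi(h,x_2)\,dP=\iint\psi(h,x_2)\,\mu(dx_2|x_1)\,P_1(dh)
\]
for bounded continuous $\psi$, and the analogous identities for $y_2$. These conditions are closed. Let $\cK$ be the set of bicausal $P$ such that
\[
\int c_1\,dP+D_f(P\|P_1\otimes\lambda_1)\le\int V_1\,dP_1 .
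\]
The map $P\mapsto P_1\otimes\lambda_1$ is continuous, so $\cK$ is compact. By (F3), $P\in\cK$ exactly when its second kernel attains $V_1$ at $P_1$-almost every history. In particular $\cK\neq\emptyset$.

Choose $P\in\cK$ minimizing the l.s.c. function $J_0$. Replace its second kernel with $\hat\pi_1$ on the Borel null set where it is not a minimizer. The resulting plan is optimal at every history at time $1$. Every deviation at time $0$ produces an element of $\cK$, so the plan is also optimal at time $0$.
\end{proof}

\subsection{Divergences with linear growth}

In the rest of the appendix, $f'(\infty)<\infty$ unless stated otherwise. Define
\[
U(r):=f(0)-f(r)+f'(\infty)r .
\]
This function is continuous, concave, and nondecreasing, with $U(0)=0$ and $U(r)/r\to0$ as $r\to\infty$. Moreover,
\[
D_f(\gamma\|\lambda)=f(0)+f'(\infty)-\int U(\rho_\gamma)\,d\lambda .
\]
Let $\cU$ be the set of continuous, concave, nondecreasing functions $H$ on $[0,\infty)$ with $0\le H\le U$.

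If $\pi^z$ has density $L_z$ with respect to $\lambda^z$ for $z\in\cH_{t+1}$, then $\pi^{h,\gamma}$ has density $\rho_\gamma(z)L_z$. Thus, for $G_t=0$, the agent at $h$ minimizes
\begin{equation}\label{eq:onestep}
\int C(z)\,\gamma(dz)-\int H_z(\rho_\gamma(z))\,\lambda(dz),
\end{equation}
where
\[
\lambda=\lambda_t(h),\qquad C(z):=\int c_t\,d\pi^z,\qquad H_z(r):=\int U(rL_z)\,d\lambda^z .
\]
Jensen's inequality gives $H_z\in\cU$.

For $r>0$, let $N(r):=\max\{\rho\ge0:U(\rho)\ge r\rho\}$. This is finite and nonincreasing. For $H\in\cU$, every minimizer of $\rho\mapsto r\rho-H(\rho)$ lies in $[0,N(r)]$. Denote the least minimizer by $\ell_H(r)$. It is nonincreasing in $r$, and it is the only minimizer except for countably many $r$.

\begin{lemma}\label{lem:pointwise}
Suppose $C$ is bounded and nonnegative, $C>0$ $\lambda$-almost everywhere, and $\int N(C)\,d\lambda<1$. Then \eqref{eq:onestep} is at least the finite number
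\[
I:=\int\min_{\rho\ge0}\{C(z)\rho-H_z(\rho)\}\,\lambda(dz).
\]
Equality holds if and only if $\rho_\gamma$ attains the pointwise minimum almost everywhere and $\gamma^s$ is concentrated on $\{C=0\}$. In that case $\gamma^s\ne0$.
\end{lemma}

\begin{proof}
Write \eqref{eq:onestep} as $\int[C\rho_\gamma-H_z(\rho_\gamma)]\,d\lambda+\int C\,d\gamma^s$. A pointwise minimizer is at most $N(C)$, so it has mass less than $1$. Jensen's inequality then gives $I\ge-U(1)$.
\end{proof}

Let $\theta(s):=sU(1/s)$. This function is nondecreasing and $\theta(0+)=0$. By Jensen's inequality,
\begin{equation}\label{eq:smallset}
\int_EH_z(\rho_\gamma)\,d\lambda\le\theta(s)\qquad\text{whenever }\lambda(E)\le s .
\end{equation}
Hence a modification of $\gamma$ that removes mass only from $E$ raises the second term of \eqref{eq:onestep} by at most $\theta(s)$. If $\lambda(E)=0$, it does not raise that term at all.

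\begin{lemma}\label{lem:modulus}
Let $0<\eta<1$. There are numbers $5=s_0>s_1>\cdots\to0$ and a continuous, strictly increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, such that
\[
\sum_{j\ge0}\frac{\theta(s_j)}{\omega(s_{j+1})}\le\eta,\qquad\int_0^5N(\omega(s))\,ds\le\eta .
\]
\end{lemma}

\begin{proof}
Choose $s_j$ with $\theta(s_j)\le4^{-j}$ for $j\ge1$, and put
\[
\omega(s):=K\Big(s+\sum_{j\ge1}2^{-j}\min\{s/s_j,1\}\Big).
\]
Then $\omega(s_{j+1})\ge K2^{-j-1}$, which gives the first bound for large $K$. Let $N_j=N(\omega(s_{j+1}))$, so that $\omega(s_{j+1})N_j\le U(N_j)$. If $N_j>1/s_j$, concavity would give $\omega(s_{j+1})\le\theta(s_j)$, contrary to the first bound. Thus $N_j\le1/s_j$, and therefore $s_jN_j\le\theta(s_j)/\omega(s_{j+1})$. Summing over the intervals $(s_{j+1},s_j]$ gives the second bound.
\end{proof}

\subsection{State-dependent costs}\label{sec:proof_dich}

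\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
Theorem \ref{thm:exist} shows that (2) implies (1). For the converse, let $T\ge3$ and $f'(\infty)<\infty$. We construct bounded continuous costs without an equilibrium.

{\bf Reduction.} By Assumption \ref{a:atomless}, the maps $u_t:=\mu((-\infty,x_t]\,|\,x_{1:t-1})$ are continuous in $x_{1:t}$. Successive conditional quantiles define Borel injections $u_{1:t}\mapsto x_{1:t}$ on $(0,1)^t$. They are right inverses of these maps, and at each step they carry the uniform law to the kernel of $\mu$. The same holds for $\nu$. At each history in their image, they therefore give a bijection between couplings that preserves divergences.

Consequently, an equilibrium for costs expressed in the uniform variables would pull back to an equilibrium for independent uniform marginals. We may assume that both processes are i.i.d. uniform on $(0,1)$, provided our costs are continuous on the closed cube. By using only the last three periods, we may also assume $T=3$.

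Take $\eta=10^{-3}$ in Lemma \ref{lem:modulus}. Note that $\omega$ is subadditive. Fix $\delta\in(0,10^{-2}]$ with $2\omega(\delta)\le\omega(1/4)$. Let $\|\cdot\|$ denote the distance to the nearest integer. Write $(x,y)$ for $(x_2,y_2)$, and set
\[
\eps:=\delta\|x_1-y_1\|\in[0,\delta/2],\qquad \tau:=2\|x_3-y_3\|\in[0,1],
\]
\[
a_\eps(x):=\min\{\eps\sin(\pi x/\eps),\ x-\tfrac12,\ 1-\eps-x\},\qquad \sigma:=\min\{a_\eps(x),a_\eps(y)\}.
\]
The sine term is read as zero when $\eps=0$. Then $\sigma$ is continuous and $|\sigma|\le1/2$. We define $c_2,c_1,c_0$ in turn and record what any equilibrium must satisfy. The definitions do not depend on the equilibrium.

{\bf Step 1. The agent at time $2$.} Define
\[
P_\sigma(\tau):=\big|\{\tau'\in[0,1]:|\tau'-\tfrac12+\sigma|\ge|\tau-\tfrac12+\sigma|\}\big|,\qquad c_2:=\omega(P_\sigma(\tau)).
\]
The function $P_\sigma(\tau)$ is jointly continuous. For each $\sigma$, it is uniformly distributed when $\tau$ is. Its zero set is $\{1\}$ if $\sigma>0$, $\{0\}$ if $\sigma<0$, and $\{0,1\}$ if $\sigma=0$.

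The pointwise minimizer in Lemma \ref{lem:pointwise} is almost everywhere unique and equals $\ell_U(c_2)$. Since it is a function of $\tau$, both of its marginal densities equal the constant
\[
m:=\int_0^1\ell_U(\omega(p))\,dp\le\eta .
\]
The remaining mass $1-m$ can be placed on $y_3=x_3$, where $\tau=0$, or on $y_3=x_3+1/2\pmod1$, where $\tau=1$. Hence the bound in Lemma \ref{lem:pointwise} is attained. Every optimal coupling has density $\ell_U(c_2)$ and singular part on $\{c_2=0\}$.

Put
\[
Q:=\frac1{1-m}\Big(\tau-\int_0^1\tau'\,\ell_U(\omega(P_\sigma(\tau')))\,d\tau'\Big).
\]
This function is continuous. Indeed, if $\sigma_n\to\sigma$, the functions $\ell_U(\omega(P_{\sigma_n}))$ converge almost everywhere and all have integral $m$, so Scheff\'e's lemma applies. Let $q$ be the expectation of $Q$ under the coupling chosen at time $2$. It is the fraction of singular mass on $\{\tau=1\}$. Therefore
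\[
0\le q\le1,\qquad q=1\text{ if }\sigma>0,\qquad q=0\text{ if }\sigma<0 .
\]
The law of the density does not depend on $\sigma$. Hence the agent at time $1$ faces \eqref{eq:onestep} with the single function $H(r)=\int_0^1U(r\,\ell_U(\omega(p)))\,dp$.

{\bf Step 2. The cost at time $1$.} Let $S:=[0,1/8)$, $B:=[1/2,1]$, $\phi(x):=4x+1/2$, and $\zeta(x):=(1/8-x)^+$. Define
\begin{align*}
d_\eps(x,y)&:=\min\{|\phi(x)-y|,\ |\phi(x)+\eps-y|\},\\
k_\eps(x,y)&:=\min\big\{\omega(|x-y|+\eps\zeta(x)+\eps\zeta(y)),\ 2\omega(d_\eps(x,y)),\ 2\omega(d_\eps(y,x))\big\},\\
c_1&:=k_\eps(x,y)-Q .
\end{align*}
Thus $C=k_\eps-q$ in \eqref{eq:onestep}. Take a continuous $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\delta/2]$ and $0$ on $[\delta,\infty)$. Set
\[
v:=\min\{1,2k_\eps\},\qquad w(x,y):=\psi(|\phi(x)-y|)+\psi(|\phi(y)-x|).
\]
For the coupling $\gamma$ chosen at time $1$, we study the reward
\[
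R:=\int(q-v+8w)\,d\gamma .
\]

{\bf Step 3. For $\eps>0$, $R$ is a function of $\eps$ alone, and $\liminf_{\eps\downarrow0}R(\eps)>2.2$.}
Let $A:=\{a_\eps>0\}\subset B$. Then $|A|\to1/4$ as $\eps\downarrow0$, and $x\in A$ implies $x+\eps\in B\setminus A$. Since $a_\eps$ has finitely many zeros, $q=\one_{A\times A}$ almost surely under every coupling. After adding a separable function, we may replace $C$ with
\[
r(x,y):=k_\eps(x,y)+\tfrac12|\one_A(x)-\one_A(y)|\ \ge0 .
\]
This function is symmetric. Its level sets are Lebesgue-null, because $\omega$ is strictly increasing and its arguments are piecewise affine with nonzero gradients. Hence the pointwise minimizer $\rho:=\ell_H(r)$ is almost everywhere unique.

For fixed $x$, $N(r(x,y))$ is bounded by a sum of five terms $N(\omega(|b(y)|))$, where each $b$ is affine with $|b'|\ge1$ and $|b|\le5$. By Lemma \ref{lem:modulus}, the common marginal density $n(x):=\int\rho(x,y)\,dy$ satisfies
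\[
n(x)\le\int N(r(x,y))\,dy\le10\eta .
\]

The set $\{r=0\}$ consists of the diagonal outside $S$, the pairs with $y\in\{\phi(x),\phi(x)+\eps\}\setminus A$, and the transposes of these pairs. We check that it carries a measure with both marginal densities equal to $1-n$. For $x\in S$, let $\chi(x)=\phi(x)$ if $\phi(x)\notin A$, and $\chi(x)=\phi(x)+\eps$ otherwise. Place the mass $(1-n(x))\,dx$ on each of $(x,\chi(x))$ and $(\chi(x),x)$. This exhausts $S$. On $B\setminus A$ it uses a marginal density of at most $1/4+1/4\le1-n$. Place the rest on the diagonal.

By Lemma \ref{lem:pointwise}, every optimal $\gamma$ has density $\rho$, and its singular part lies on $\{r=0\}$ with marginal densities $1-n$. That singular part has mass $2\int_S(1-n)$ off the diagonal, where $w=1$ and $q=0$. On the diagonal $w=0$, and the mass in $A\times A$ is $\int_A(1-n)$. Also $v=0$ on $\{r=0\}$. Therefore
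\begin{align*}
R=R(\eps)&:=\int(\one_{A\times A}-v+8w)\rho\,d\lambda+\int_A(1-n)\,dx+16\int_S(1-n)\,dx\\
&\ge(1-10\eta)(|A|+2)-10\eta .
\end{align*}
The last expression tends to $2.2175$.

{\bf Step 4. For $\eps=0$, $R<2.1$.}
Now $q$ is some Borel function with $0\le q\le\one_{B\times B}$. Let $F:=\{(x,y):|\phi(x)-y|\le\delta\}$, and let $F^\top$ be its transpose. On $F$ we have $x\le1/8+\delta/4$ and $y\ge1/2-\delta$. Thus $F\cap F^\top=\emptyset$ and $q=0$ on both sets. By the choice of $\delta$,
\[
k_0(x,y)=k_0(y,x)=2\omega(|\phi(x)-y|)\qquad\text{for }(x,y)\in F .
\]

Draw $x$ uniformly. Given $x$, draw $y$ and $y'$ independently so that $(x,y)\sim\gamma$ and $(y',x)\sim\gamma$. Let $\Lambda$ be the law of $(x,y,y')$ restricted to $\{(x,y)\in F,\ (x,y')\in F\}$, and write $|\Lambda|$ for its mass. Apply the inequality $p+p'\le1+pp'$ to the conditional probabilities of these two events. It gives
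\begin{equation}\label{eq:wbound}
\int w\,d\gamma\le\gamma(F)+\gamma(F^\top)\le\tfrac18+\tfrac\delta4+|\Lambda| .
\end{equation}

\emph{First exchange.} Let $\Lambda_j$ be the restriction of $\Lambda$ to
\[
s_{j+1}<\max\{|\phi(x)-y|,|\phi(x)-y'|\}\le s_j .
\]
According to $\Lambda_j$, remove the pairs $(x,y)$ and $(y',x)$ from $\gamma$, and add the pairs $(x,x)$ and $(y',y)$. The removed measures are dominated by $\gamma|_F$ and $\gamma|_{F^\top}$, and the marginals are preserved. The new pairs together cost at most
\[
\omega(|y-y'|)\le\omega(|\phi(x)-y|)+\omega(|\phi(x)-y'|),
\]
and the old pairs cost twice the right side. The first term of \eqref{eq:onestep} thus falls by at least $\omega(s_{j+1})|\Lambda_j|$. Mass is removed only from two strips of total area at most $s_j$. Optimality and \eqref{eq:smallset} imply $\omega(s_{j+1})|\Lambda_j|\le\theta(s_j)$. Hence $\sum_j|\Lambda_j|\le\eta$.

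The rest of $\Lambda$ lies on $\{y=y'=\phi(x)\}$. Let $e\le1$ be the density of its $x$-marginal, and let $E:=\{e>0\}\subset S$. Then
\begin{equation}\label{eq:Lambda}
|\Lambda|\le|E|+\eta .
\end{equation}
Moreover, $\gamma$ dominates the images of $e(x)\,dx$ under $x\mapsto(x,\phi(x))$ and under $x\mapsto(\phi(x),x)$.

\emph{Second exchange.} We claim that $q\le2k_0$ holds $\gamma$-almost everywhere on $\phi(E)\times\phi(E)$. Otherwise, there are $e_0>0$ and a Borel set $\Gamma$ with $\gamma(\Gamma)>0$, consisting of pairs $(y,y')=(\phi(x),\phi(x'))$ such that
\[
e(x)\ge e_0,\qquad e(x')\ge e_0,\qquad q(y,y')>2k_0(y,y').
\]
According to $(e_0/4)\gamma|_\Gamma$, remove the pairs $(y,x)$ and $(x',y')$, and add the pairs $(y,y')$ and $(x',x)$. Under this measure $x$ and $x'$ have densities at most $e_0$, so the removal is feasible. The marginals are again preserved.

The removed pairs have cost zero and lie in a Lebesgue-null set. On $B\times B$ we have $k_0(y,y')=\omega(|y-y'|)$, and $k_0(x',x)\le\omega(|x-x'|)\le k_0(y,y')$. The added pairs therefore cost at most $2k_0(y,y')-q(y,y')<0$. This contradicts optimality and proves the claim.

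It follows that $q-v\le0$ almost everywhere outside $B^2\setminus\phi(E)^2$. Consequently
\[
\int(q-v)\,d\gamma\le2\,|B\setminus\phi(E)|=1-8|E| .
\]
Together with \eqref{eq:wbound} and \eqref{eq:Lambda}, this yields $R\le2+2\delta+8\eta<2.1$.

{\bf Step 5. The agent at time $0$.} Let $R^*:=\limsup_{\eps\downarrow0}R(\eps)>2.2$. The function $(R(\eps)-R^*)^+$ is bounded and tends to zero as $\eps\downarrow0$. It has a continuous majorant $\omega_0$ with $\omega_0(0)=0$. With $d:=\|x_1-y_1\|$, define
\[
c_0:=\omega(d)+\omega_0(\eps)+R^*-(Q-v+8w).
\]
Consider \eqref{eq:onestep} at time $0$. By Step 4, $C\ge0.1$ when $d=0$. By Steps 1 and 3, both $C$ and $H_z$ depend only on $d$ when $d>0$. In that case $C\ge\omega(d)$, and $C(d_n)\to0$ along some sequence $d_n\downarrow0$. In particular $\int N(C)\,d\lambda\le2\eta$, so Lemma \ref{lem:pointwise} applies.

Since $C>0$ everywhere, no coupling attains the bound $I$. On the other hand, the density $\ell_{H_z}(C(z))$ is a function of $d$, so its marginal densities are constant. Complete it to a coupling by placing the remaining mass uniformly on $y_1=x_1+d_n\pmod1$. The cost of this coupling is at most $I+C(d_n)$, which tends to $I$. Thus the agent at time $0$ has no minimizer, and no equilibrium transport exists.
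\end{proof}

\subsection{A common cost}

\begin{proof}[Proof of Theorem \ref{thm:common}]
The superlinear case is contained in Theorem \ref{thm:exist}. Let $f'(\infty)<\infty$, so that $U$ is strictly concave.

Regard the kernel of $\mu$ as a map from $\cX_{1:t}$ to $\cP(\cX_{1:t+1})$. Keep the topology of $\cX_{1:T}$. For $t=T-1,\dots,1$, use (F2) to refine the topology of $\cX_{1:t}$ so that this map is continuous. Do the same for $\nu$, and give $\cH_t$ the product of the two topologies. We will not need the projections from $\cH_{t+1}$ to $\cH_t$ to be continuous.

We prove the following statement by backward induction. There are kernels satisfying the equilibrium condition from time $t$ on. For $h\in\cH_t$, all such kernels give the same density $L_h$ and the same expected cost $C_t(h)$. The functions $C_t$ and
\[
U_t(h,r):=\int U(rL_h)\,d\lambda^h
\]
are continuous, and $U_t(h,\cdot)\in\cU$ is strictly concave, hence strictly increasing. At time $T$, this holds with $C_T=c$ and $U_T=U$. Assume it at time $t+1$. By \eqref{eq:onestep}, the agent at $h\in\cH_t$ minimizes
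\[
\Phi(h,\gamma):=\int C_{t+1}\,d\gamma-\int U_{t+1}(z,\rho_\gamma(z))\,\lambda_t(h)(dz),\qquad\gamma\in\Pi_t(h).
\]
Below, $h_n\to h$, $\lambda:=\lambda_t(h)$, and $\lambda^{(n)}:=\lambda_t(h_n)$.

{\bf Step 1. Lower semicontinuity and its equality case.} Let $\gamma_n\in\Pi_t(h_n)$ have densities $\rho_n$. Let $\Theta_n$ be the law of $(z,\rho_n(z))$ under $\lambda^{(n)}$. Both sequences are tight, since the marginals converge and $\int r\,d\Theta_n\le1$. Along a subsequence,
\[
\gamma_n\to\gamma\in\Pi_t(h),\qquad\Theta_n\to\Theta=\lambda(dz)\,\Theta_z(dr).
\]
For bounded continuous $\psi\ge0$,
\[
\int\psi(z)\,r\,d\Theta\le\liminf_n\int\psi\rho_n\,d\lambda^{(n)}\le\int\psi\,d\gamma .
\]
Thus the mean of $\Theta_z$ is at most $\rho_\gamma(z)$ almost everywhere. Since $0\le U_{t+1}(z,r)\le U(r)=o(r)$, uniform integrability gives
\begin{equation}\label{eq:young}
\int U_{t+1}(z,ar)\,d\Theta_n\to\int U_{t+1}(z,ar)\,d\Theta\qquad\text{for every }a\ge0 .
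\end{equation}
Take $a=1$ and apply Jensen's inequality. We obtain $\lim_n\Phi(h_n,\gamma_n)\ge\Phi(h,\gamma)$ along the subsequence. By strict concavity and strict monotonicity, equality forces $\Theta_z=\delta_{\rho_\gamma(z)}$ almost everywhere.

In particular, $\Phi$ is l.s.c. on the graph of $\Pi_t$, and (F1) gives a Borel minimizer. The map $\gamma\mapsto\rho_\gamma$ is affine, so strict concavity shows that all minimizers at $h$ have the same density $\rho_h$. Put $v(h):=\min\Phi(h,\cdot)$. Then
\[
L_h=\rho_h(z)L_z,\qquad U_t(h,a)=\int U_{t+1}(z,a\rho_h(z))\,d\lambda,\qquad C_t(h)=v(h)+U_t(h,1)
\]
are uniquely determined.

{\bf Step 2. Upper semicontinuity of $v$.} Let $\gamma$ be optimal at $h$. Take $K_n$ from Lemma \ref{lem:shadow}, and let $\tilde\rho_n$ be the density of $\gamma K_n$. Let $Z\sim\lambda$ and $Z_n\sim K_n(Z,\cdot)$. Since $\gamma K_n\ge(\rho_h\lambda)K_n$, we have $\tilde\rho_n(Z_n)\ge\E[\rho_h(Z)|Z_n]$. By Jensen's inequality and dominated convergence,
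\[
\int U_{t+1}(z,\tilde\rho_n)\,d\lambda^{(n)}\ge\E\big[U_{t+1}(Z_n,\rho_h(Z))\big]\to\int U_{t+1}(z,\rho_h)\,d\lambda .
\]
Also $\gamma K_n\to\gamma$ weakly. Hence $\limsup_nv(h_n)\le v(h)$.

{\bf Step 3. Continuity of $U_t$ and $C_t$.} Apply Step 1 to minimizers $\gamma_n$. By Step 2, equality holds and the limit $\gamma$ is optimal. Hence $\Theta_z=\delta_{\rho_h(z)}$, and \eqref{eq:young} gives $U_t(h_n,a)\to U_t(h,a)$ along the subsequence. Since every subsequence has such a further subsequence, $v$ and each $U_t(\cdot,a)$ are continuous. The function $U_t$ is also monotone and continuous in $a$, so it is jointly continuous. It follows that $C_t$ is continuous.

{\bf Step 4. Strict concavity of $U_t(h,\cdot)$.} It suffices to show that $\rho_h$ is not almost everywhere zero. Suppose a minimizer $\gamma$ is singular. Couplings of the form $\rho'\lambda$ with $\rho'$ bounded are weakly dense in $\Pi_t(h)$. To see this, take finite partitions of the two factors whose cells have small diameter outside a set of small mass. On each rectangle, replace $\gamma$ with the multiple of $\lambda$ that has the same mass.

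The function $U_{t+1}(\cdot,1)$ is bounded, continuous, and positive. We can therefore choose such a coupling $\gamma'=\rho'\lambda$ with
\[
\int\big[C_{t+1}-U_{t+1}(\cdot,1)\big]\,d\gamma'<\int C_{t+1}\,d\gamma=\Phi(h,\gamma).
\]
For $0<s\le1/\|\rho'\|_\infty$, concavity gives $U_{t+1}(z,s\rho')\ge s\rho'\,U_{t+1}(z,1)$. Thus $\Phi(h,(1-s)\gamma+s\gamma')<\Phi(h,\gamma)$, a contradiction.

This completes the induction. The value $V_t=v+f(0)+f'(\infty)$ is unique as well.
\end{proof}

\end{document}
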